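\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Cost}{Cost}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M_0}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large Selecting Service Configurations at the Characteristic Cost:\\
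A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When service configurations are compared through automated proxy scores and
selective human audits, the manager pays for both evaluations and audits.
\citet{ao2026} proved that, for a finite family of candidate models, their
joint allocation algorithm identifies the best configuration with prescribed
confidence and asymptotically minimal expected cost. We give a shorter proof
of this theorem for the same algorithm under the same assumptions. The
algorithm stops when a Lipschitz, positively homogeneous function of the
observation counts first exceeds a threshold. One first-moment estimate for
these counts therefore bounds the stopping time and the cost from above and
below at once. The argument needs neither a tail bound for the stopping time
nor the information-theoretic lower bound. It also strengthens the two limits
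in the theorem to convergence in $L^1$ with a rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A service manager who compares routing rules or automated agents often has
only transcripts to judge them by. A language model can score the transcripts
cheaply, but its scores may be biased, so some cases must be sent to a human
reviewer. Since one human label can verify several configurations run on the
same case, the choice of what to evaluate is tied to the choice of what to
audit.

\citet{ao2026} formulate this problem as fixed-confidence best arm
identification over a finite family of models. A linear program gives the
characteristic cost $C^\star$ of one unit of evidence against every model with
a different best configuration. Their joint allocation algorithm tracks the
solution of this program under the currently most likely model. Their main
result, Theorem~5, states that the algorithm errs with probability at most
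$\delta$ and that its expected cost is asymptotic to $C^\star\log(1/\delta)$.
It also identifies the leading term of the expected number of rounds.

The original proof treats the two sides of the limit separately. First, the
upper bound controls the last time at which the estimated model is wrong,
compares each likelihood ratio with its drift, and sums a tail bound for the
stopping time. A further compensator estimate converts time into cost. Second,
the lower bound is taken from a change-of-measure theorem that covers all
correct policies.

Our proof follows a single object, the vector $n_t$ that counts how often each
possible observation has occurred. Elapsed time, cost and all log likelihoods
are linear in $n_t$. The algorithm stops at the first time $\tau$ at which
$\Phi(n_t)$ exceeds a threshold $\beta$, where $\Phi$ is Lipschitz and
positively homogeneous. If $n_\tau$ is close to $\tau\pi$, where $\pi$ is the
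observation law under the optimal allocation, then
\[
\beta\approx\Phi(n_\tau)\approx\Phi(\tau\pi)=\tau\,\Phi(\pi).
\]
Both approximations are two-sided. They determine $\tau$, hence $n_\tau$, and
hence the cost.

This paper makes two contributions.

First, we turn this calculation into a complete proof of the theorem. It has
two lemmas, a deterministic one about $\Phi$ and a first-moment bound on the
distance between the counts and $t\pi$ at a stopping time. Three short
standard steps are shared with the original proof and are proved again here.
They are the tracking inequality, a Hellinger bound for the estimated model,
and the use of Ville's inequality for correctness.

Second, the same argument gives a stronger conclusion. The entire count vector
at stopping, divided by $\log(1/\delta)$, converges in $L^1$ to the counts
prescribed by the linear program, at an explicit rate.

\section{Related Literature}\label{sec:related}

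The proof draws on three lines of work.

\paragraph{Sequential design and controlled sensing.}
Sampling optimally for the maximum-likelihood model and stopping on a
likelihood ratio goes back to \citet{chernoff1959}. \citet{keener1984} studies
second-order efficiency, \citet{nitinawarat2013} use sparse exploration to
remove Chernoff's positivity condition, and \citet{nitinawarat2015} allow
unequal sampling costs. The usual first-order analysis waits until the
estimated model has settled and then bounds the tail of the stopping time.
The finite-confidence bounds of \citet{mukherjee2022} and \citet{lin2026}
follow this route. So does Section~EC.4 of \citet{ao2026}, which is the
closest work and the only earlier proof we know for the present algorithm. Our
Hellinger bound is a condensed form of the first half of their Lemma~EC.5. The
square-root likelihood process behind it descends from the fundamental
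identity of \citet{wald1944}.

\paragraph{Best arm identification.}
Tracking cumulative target proportions is the C-tracking rule of
\citet{garivier2016}, and our tracking step is the induction in Lemma~EC.4 of
\citet{ao2026}. \citet{garivier2016} also write the stopping statistic as $t$
times a continuous function of empirical quantities. They use this form on a
high-probability event to obtain an upper bound, whereas we apply a global
Lipschitz bound at the stopping time itself. The standard lower bound uses the
change-of-measure argument of \citet{kaufmann2016}.

\paragraph{Renewal theory.}
Truncating a passage time, applying optional stopping and bounding the
overshoot is the classical proof of the elementary renewal theorem
\citep[see][]{gut2009}. \citet{farrell1964} studies expected passage times for
a homogeneous function of a vector random walk with independent, identically
distributed steps, and \citet{lai1977} develop nonlinear renewal theory for
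sequential tests. We borrow this viewpoint. What we add is the observation
that it applies directly to the adaptively sampled counts of the joint
allocation algorithm, where it replaces both halves of the earlier analysis.

\medskip
Section~\ref{sec:model} describes the model, and Section~\ref{sec:cost}
recalls the characteristic cost. Section~\ref{sec:algorithm} states the
algorithm and the theorem, and Section~\ref{sec:conclusion} compares the two
proofs. All proofs are in the E-Companion that follows the references.

\section{Model and Setup}\label{sec:model}

\subsection{Evaluations and shared references}

We use the shared-reference setting of \citet{ao2026}. There are $K$
configurations and a family $\cB$ of $J$ nonempty sets of configurations,
called bundles. Round $t$ has three steps.
\begin{enumerate}[leftmargin=*]
\item The learner chooses a bundle $B_t\in\cB$ using the past.
\item It observes a pre-audit state $G_t$, which includes the proxy scores,
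and pays $c^F(B_t,G_t)$.
\item It purchases a reference with a probability $\rho_t\in[p,1]$ determined
by the past, $B_t$ and $G_t$, where $p\in(0,1]$ is fixed. A purchase, recorded
as $V_t=1$, costs $c^Y(B_t,G_t)$ and reveals the vector $Y_t$ of verified
scores for $B_t$. Otherwise $V_t=0$.
\end{enumerate}
Let $\Cost(t)$ be the total paid in the first $t$ rounds. The learner's rules
do not depend on the unknown model $\nu$.

\begin{assumption}\label{ass:sampling}
Under model $\nu$, given the past and $B_t=B$, the pair $(G_t,Y_t)$ has law
$\mu_{\nu,B}(g)Q_{\nu,B}(y\mid g)$. Given the past, $B_t$ and $G_t$, the
indicator $V_t$ is independent of $Y_t$.
\end{assumption}

\begin{assumption}\label{ass:family}
The true model belongs to a known finite family $\cM$. For each bundle $B$,
the laws $\mu_{m,B}Q_{m,B}$, $m\in\cM$, have a common finite support. Each
model $m$ has a unique best configuration $k^\star(m)$. Two models with
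different best configurations have different laws for some bundle.
\end{assumption}

\begin{assumption}\label{ass:cost}
The costs are finite and nonnegative, and $\sum_g\mu_{m,B}(g)c^F(B,g)>0$ for
all $m$ and $B$.
\end{assumption}

These are the conditions of Theorem~5 in \citet{ao2026}, who express the last
part of Assumption~\ref{ass:family} equivalently as positivity of a KL
divergence. They also take scores in $[0,1]$ whose means do not depend on the
bundle. We need those conditions only to the extent that they define
$k^\star$.

Following their algorithm, we keep one representative of any group of models
whose laws agree for every bundle. Thus distinct models differ on some bundle,
and $M$ denotes their number. If all models have the same best configuration,
the algorithm returns it at time zero with no cost and no error. We exclude
this trivial case from now on, so every alternative set
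$\cA_m=\{a\in\cM:k^\star(a)\ne k^\star(m)\}$ is nonempty. A policy with
stopping time $\tau$ and recommendation $\widehat k$ is \emph{uniformly
$\delta$-correct} if, under each $\nu\in\cM$, it stops almost surely and
$\Pbb_\nu(\widehat k\ne k^\star(\nu))\le\delta$.

\subsection{Observation counts}

The record $O_t$ of round $t$ is $(B_t,G_t,Y_t)$ if $V_t=1$ and
$(B_t,G_t,\dagger)$ otherwise. Let $\cO$ be the finite set of records formed
from the common supports. Define vectors $\lambda_m,c\in\mathbb R^{\cO}$ by
\begin{align*}
\lambda_m(B,g,\dagger)&=\log\mu_{m,B}(g),
& c(B,g,\dagger)&=c^F(B,g),\\
\lambda_m(B,g,y)&=\log\bigl[\mu_{m,B}(g)Q_{m,B}(y\mid g)\bigr],
& c(B,g,y)&=c^F(B,g)+c^Y(B,g).
\end{align*}
Write $e_o$ for the unit vector of record $o$, and let
$n_t=\sum_{s\le t}e_{O_s}$ be the count vector. Time, cost and the log
likelihood of model $m$ are then
\begin{equation}\label{eq:linear}
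t=\ip{n_t}{\mathbf 1},\qquad \Cost(t)=\ip{n_t}{c},\qquad
\ell_t(m)=\ip{n_t}{\lambda_m}.
\end{equation}
The likelihood omits the learner's decision probabilities, which are the same
under all models.

\section{Joint Information and Cost}\label{sec:cost}

An \emph{allocation} is a pair $(q,x)$ with $q_B\ge0$ and
$pq_B\le x_{Bg}\le q_B$. It represents $q_B$ evaluations of bundle $B$, with
purchase probability $x_{Bg}/q_B$ in state $g$. Under model $\nu$, its vector
of expected counts $v=v(q,x)$ is
\[
v(B,g,\dagger)=\mu_{\nu,B}(g)(q_B-x_{Bg}),\qquad
v(B,g,y)=\mu_{\nu,B}(g)\,x_{Bg}\,Q_{\nu,B}(y\mid g).
\]
Summing over records gives $\ip{v}{\mathbf 1}=\sum_Bq_B$ and, for every
$a\in\cM$,
\begin{align}
\ip{v}{c}&=\sum_{B,g}\mu_{\nu,B}(g)
\bigl[c^F(B,g)q_B+c^Y(B,g)x_{Bg}\bigr],\notag\\
\ip{v}{\lambda_\nu-\lambda_a}
&=\sum_Bq_B\KL(\mu_{\nu,B}\|\mu_{a,B})\notag\\
&\quad+\sum_{B,g}\mu_{\nu,B}(g)x_{Bg}
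\KL\bigl(Q_{\nu,B}(\cdot\mid g)\,\|\,Q_{a,B}(\cdot\mid g)\bigr)\ \ge\ 0.
\label{eq:info}
\end{align}
The linear program of \citet{ao2026} can therefore be written as
\begin{equation}\label{eq:lp}
C^\star(\nu)=\min_{(q,x)}\bigl\{\ip{v(q,x)}{c}:\
\ip{v(q,x)}{\lambda_\nu-\lambda_a}\ge1\text{ for all }a\in\cA_\nu\bigr\},
\end{equation}
where the minimum is over allocations. In their notation this value is
$C^\star_{\rm bun}(\nu,\cA_\nu)$.

By Assumption~\ref{ass:family}, setting all $q_B$ and $x_{Bg}$ equal to one
large number is feasible. A feasible linear program with a nonnegative
objective attains its minimum. For each model $\nu$, fix any optimizer
$(q^\star,x^\star)$ and put
\begin{equation}\label{eq:target}
v^\star_\nu=v(q^\star,x^\star),\qquad S_\nu=\sum_Bq^\star_B,\qquad
w_B(\nu)=\frac{q_B^\star}{S_\nu},\qquad
\rho_{Bg}(\nu)=\frac{x^\star_{Bg}}{q^\star_B},
\end{equation}
with $\rho_{Bg}(\nu)=p$ if $q_B^\star=0$. The zero allocation is infeasible,
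so $S_\nu>0$, and Assumption~\ref{ass:cost} gives $C^\star(\nu)>0$.

The following known bound explains why $C^\star(\nu)$ is the right benchmark.
Here $\kl$ is the KL divergence between Bernoulli laws.

\begin{proposition}[{\citealp[Theorem~3]{ao2026}}]\label{prop:lower}
Under Assumptions~\ref{ass:sampling}--\ref{ass:cost}, for $\delta\in(0,1/2)$,
every uniformly $\delta$-correct policy satisfies
$\E_\nu[\Cost(\tau)]\ge\kl(1-\delta,\delta)\,C^\star(\nu)$ for all
$\nu\in\cM$.
\end{proposition}

Our proof of the main theorem does not use this proposition. Its standard
proof is included in Section~\ref{ec:lower} so that the comparison with other
policies is also self-contained.

\section{Selection Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:joint} restates the procedure of \citet{ao2026}. It uses
$N_B(t)$, the number of evaluations of bundle $B$ in the first $t$ rounds, and
breaks all ties by fixed rules.

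\begin{algorithm}[H]
\caption{Joint allocation \citep{ao2026}}\label{alg:joint}
Fix $\gamma\in(0,1)$. Set $\beta=\log((M-1)/\delta)$ and $W_B(0)=0$ for all
$B$. For $t=1,2,\ldots$:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $\hat\nu_{t-1}$ maximize $\ell_{t-1}(m)$ over $m\in\cM$.
\item For each $B$, set
$W_B(t)=W_B(t-1)+(1-t^{-\gamma})\,w_B(\hat\nu_{t-1})+t^{-\gamma}/J$.
\item Evaluate a bundle $B_t$ that maximizes $W_B(t)-N_B(t-1)$.
\item Observe $G_t$ and purchase a reference with probability
$\rho_{B_tG_t}(\hat\nu_{t-1})$.
\item Form $\cC_t=\{a\in\cM:\max_m\ell_t(m)-\ell_t(a)\le\beta\}$. If $k^\star$
is constant on $\cC_t$, set $\tau_\delta=t$ and return its value.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:sampling}--\ref{ass:cost}, for every
$\gamma\in(0,1)$ and $\delta\in(0,1/2)$, Algorithm~\ref{alg:joint} is
uniformly $\delta$-correct, and its stopping time and cost have finite
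expectations. For every $\nu\in\cM$,
\begin{equation}\label{eq:limits}
\lim_{\delta\downarrow0}\frac{\E_\nu[\Cost(\tau_\delta)]}{\log(1/\delta)}
=C^\star(\nu),\qquad
\lim_{\delta\downarrow0}\frac{\E_\nu[\tau_\delta]}{\log(1/\delta)}=S_\nu.
\end{equation}
More precisely, with $\alpha=\max\{1/2,1-\gamma\}<1$,
\begin{equation}\label{eq:rate}
\E_\nu\bigl\|n_{\tau_\delta}-\log(1/\delta)\,v_\nu^\star\bigr\|_1
=O\bigl((\log(1/\delta))^{\alpha}\bigr)\qquad\text{as }\delta\downarrow0.
\end{equation}
\end{theorem}

The statement through \eqref{eq:limits} is Theorem~5 of \citet{ao2026}. Since
$\kl(1-\delta,\delta)/\log(1/\delta)\to1$, it shows that the algorithm
asymptotically attains the bound in Proposition~\ref{prop:lower}. The
additional estimate \eqref{eq:rate} says that the linear program also predicts
the realized workload, including the number of audits for each bundle and
state.

\section{Conclusions and Discussion}\label{sec:conclusion}

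The cost guarantee for joint allocation is a first-passage result for the
observation counts. Table~\ref{tab:compare} shows what this viewpoint removes
from the original proof.

\begin{table}[H]
\centering\small
\caption{The steps of the original proof and their counterparts.}
\label{tab:compare}
\begin{tabular}{p{.53\linewidth}p{.39\linewidth}}\toprule
\citet{ao2026} & This paper\\\midrule
Tracking, Hellinger and Ville bounds & Retained\\
Tail and moments of the last wrong estimate & Mean number of wrong estimates\\
Separate estimates for bundle counts, likelihood drifts and the cost
compensator & One estimate for $n_t$\\
Azuma's inequality and a summed stopping tail with two slack parameters
& Optional stopping for a second moment\\
Change-of-measure lower bound & Not needed\\\bottomrule
\end{tabular}
\end{table}

Two points concern the scope of the argument. First, it treats $k^\star$ as an
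arbitrary label attached to each model. It therefore also covers the
feasibility and quantile objectives considered by \citet{ao2026}. Second, the
constant in \eqref{eq:rate} depends on how quickly exploration separates the
candidate models and can be large. The rate alone does not rank allocation
rules at a moderate confidence level.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\def\theHsection{EC.\arabic{section}}
\def\theHequation{EC.\arabic{equation}}

\section*{Electronic Companion}

Section~\ref{ec:main} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{ec:lower} proves Proposition~\ref{prop:lower}, and neither
section uses the other.

\section{Proof of the Allocation Result in Section~\ref{sec:algorithm}}
\label{ec:main}

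Fix the true model $\nu$ and drop the subscripts from $\Pbb_\nu$, $\E_\nu$,
$S_\nu$, $v_\nu^\star$ and $\tau_\delta$. Let Steps 1--4 of the algorithm run
forever, and put $\cF_t=\sigma(O_1,\ldots,O_t)$. This process does not depend
on $\delta$.

For a bundle $B$ and a model $u$, let $P_{B,u}\in\mathbb R^{\cO}$ be the law
under $\nu$ of one record when $B$ is evaluated with purchase probabilities
$\rho_{Bg}(u)$. Under model $m$, the same action gives record $o$ probability
$P_{B,u}(o)e^{\lambda_m(o)-\lambda_\nu(o)}$. By Assumption~\ref{ass:sampling},
the law of $O_t$ given $\cF_{t-1}$ is $P_t:=P_{B_t,\hat\nu_{t-1}}$. Hence
\[
R_t(m)=\exp\{\ell_t(m)-\ell_t(\nu)\}
\]
is a nonnegative martingale with $R_0(m)=1$. By \eqref{eq:target}, the record
law under the optimal allocation is
\[
\pi:=\sum_Bw_B(\nu)P_{B,\nu}=v^\star/S.
\]

\subsection{The stopping rule}

We first express the stopping rule through the counts. For
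$n\in\mathbb R^{\cO}$, define
\[
\Phi(n)=\max_{m\in\cM}\ \min_{a\in\cA_m}\ip{n}{\lambda_m-\lambda_a},
\qquad L=\max_{m,a\in\cM}\|\lambda_m-\lambda_a\|_\infty.
\]
As a maximum of minima of linear functions, $\Phi$ satisfies
\begin{equation}\label{eq:lip}
\Phi(sn)=s\Phi(n)\quad(s\ge0),\qquad |\Phi(n)-\Phi(n')|\le L\|n-n'\|_1.
\end{equation}

\begin{lemma}\label{lem:phi}
We have $\tau=\inf\{t\ge1:\Phi(n_t)>\beta\}$ and $\Phi(\pi)=1/S$.
\end{lemma}

\begin{proof}
Any model $\hat m$ that maximizes $\ip{n}{\lambda_m}$ attains the outer
maximum in $\Phi(n)$. Indeed, its inner minimum is nonnegative. A model with
the same best configuration has the same alternatives, so its inner minimum
is no larger. Any other model has $\hat m$ as an alternative, so its inner
minimum is at most zero.

For $n=n_t$, take $\hat m=\hat\nu_t$. Then $\Phi(n_t)>\beta$ says that $\cC_t$
contains no alternative to $\hat\nu_t$. Since $\hat\nu_t\in\cC_t$, this is the
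stopping condition.

For $n=v^\star$, inequality \eqref{eq:info} allows us to take $\hat m=\nu$.
Thus $\Phi(v^\star)=\min_{a\in\cA_\nu}\ip{v^\star}{\lambda_\nu-\lambda_a}\ge1$.
Dividing $(q^\star,x^\star)$ by $\Phi(v^\star)$ gives a feasible allocation of
cost $C^\star(\nu)/\Phi(v^\star)$. Since $C^\star(\nu)>0$, optimality forces
$\Phi(v^\star)=1$.
\end{proof}

\subsection{The counts at a stopping time}

We next show that the counts stay near the ray through $\pi$, whatever
stopping rule is used. Write $\Delta_t=\|n_t-t\pi\|_1$.

\begin{lemma}\label{lem:counts}
There is a constant $A$ such that every $(\cF_t)$-stopping time $\sigma$ with
finite mean satisfies $\E\Delta_\sigma\le A(1+\E\sigma)^\alpha$.
\end{lemma}

\begin{proof}
\emph{Tracking.} The numbers $W_B(t)-N_B(t-1)$ sum to one, so the selected
bundle has $N_{B_t}(t-1)<W_{B_t}(t)$. The other counts do not change, and
targets never decrease. By induction, $N_B(t)-W_B(t)\le1$ for all $B$ and $t$.
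These $J$ differences sum to zero, and $W_B(t)\ge t^{1-\gamma}/J$. Therefore
\begin{equation}\label{eq:track}
\sum_B|N_B(t)-W_B(t)|\le2J,\qquad N_B(t)\ge t^{1-\gamma}/J-J.
\end{equation}

\emph{Wrong estimates.} Fix $m\ne\nu$ and a bundle $B_m$ on which the two
models differ. The sum $\sum_oP_{B,u}(o)e^{(\lambda_m(o)-\lambda_\nu(o))/2}$
is the Hellinger affinity of the record laws under $\nu$ and $m$. By
Cauchy--Schwarz it is at most one, with equality only if these laws agree. For
$B=B_m$ they differ for each of the finitely many $u$, because purchase
probabilities are at least $p>0$. The affinity is then at most some
$\theta\in(0,1)$. Hence $\theta^{-N_{B_m}(t)}\sqrt{R_t(m)}$ is a
supermartingale starting at one. Since $\hat\nu_t=m$ implies $R_t(m)\ge1$,
\eqref{eq:track} gives
\[
\Pbb(\hat\nu_t=m)\le\E\sqrt{R_t(m)}\le\theta^{\,t^{1-\gamma}/J-J}.
\]
This is summable in $t$, so $Z=\#\{t\ge0:\hat\nu_t\ne\nu\}$ has finite mean.

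\emph{Decomposition.} With $D_t=\sum_{s\le t}(e_{O_s}-P_s)$, we have
\begin{align*}
n_t-t\pi=D_t&+\sum_{s\le t}(P_s-P_{B_s,\nu})
+\sum_B\bigl(N_B(t)-W_B(t)\bigr)P_{B,\nu}\\
&+\sum_B\bigl(W_B(t)-tw_B(\nu)\bigr)P_{B,\nu}.
\end{align*}
Two probability vectors are at $\ell^1$ distance at most $2$. The first sum
has at most $Z$ nonzero terms, so its norm is at most $2Z$. The second has
norm at most $2J$ by \eqref{eq:track}. For the third, the increment of $W$ in
round $s$ is within $2s^{-\gamma}$ of $w(\nu)$ if $\hat\nu_{s-1}=\nu$, and
within $2$ otherwise. Since $\sum_{s\le t}s^{-\gamma}\le
t^{1-\gamma}/(1-\gamma)$, on every path
\begin{equation}\label{eq:path}
\Delta_t\le\sqrt{|\cO|}\,\|D_t\|_2+4Z+2J+\frac{2t^{1-\gamma}}{1-\gamma}.
\end{equation}
The process $D_t$ is a martingale with
$\E[\|D_t-D_{t-1}\|_2^2\mid\cF_{t-1}]=1-\|P_t\|_2^2\le1$, so
$\|D_t\|_2^2-t$ is a supermartingale. Optional stopping at $\sigma\wedge t$
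and Fatou's lemma give $\E\|D_\sigma\|_2^2\le\E\sigma$. Evaluating
\eqref{eq:path} at $\sigma$ and using Jensen's inequality, we obtain
\[
\E\Delta_\sigma\le\sqrt{|\cO|\E\sigma}+4\E Z+2J
+\frac{2(\E\sigma)^{1-\gamma}}{1-\gamma}.
\]
Each term is at most a constant multiple of $(1+\E\sigma)^\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The statistic $\Phi(n_t)$ starts at $0<\beta$ and changes by at most $L$ in
one round. Lemma~\ref{lem:phi} and \eqref{eq:lip} therefore give
\begin{equation}\label{eq:key}
|\Phi(n_t)-t/S|\le L\Delta_t\quad\text{for all }t,\qquad
\Phi(n_t)\le\beta+L\quad\text{for }t\le\tau.
\end{equation}

\emph{Finite expectations.} Apply \eqref{eq:key} and Lemma~\ref{lem:counts}
at $\sigma=\tau\wedge t$. Since $\alpha<1$, there is a constant $A'$,
independent of $t$ and $\delta$, such that
\[
\E\sigma\le S(\beta+L)+SLA(1+\E\sigma)^\alpha
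\le S(\beta+L)+\tfrac12\E\sigma+A'.
\]
Rearranging and letting $t\to\infty$ gives $\E\tau\le2S(\beta+L)+2A'$. The
expected cost is at most $\|c\|_\infty\E\tau$, so it is finite too.

\emph{Correctness.} A wrong recommendation requires $\nu\notin\cC_\tau$, and
hence $R_\tau(m)>e^\beta$ for some $m\ne\nu$. The inequality of
\citet{ville1939} states that a nonnegative martingale starting at one ever
reaches a level $b>0$ with probability at most $1/b$. The error probability is
thus at most $(M-1)e^{-\beta}=\delta$.

\emph{Limits.} At stopping, $\beta<\Phi(n_\tau)\le\beta+L$, so \eqref{eq:key}
gives $|\tau-S\beta|\le SL(1+\Delta_\tau)$. Since $v^\star=S\pi$ and
$\|\pi\|_1=1$,
\[
\|n_\tau-\beta v^\star\|_1\le\Delta_\tau+|\tau-S\beta|
\le SL+(1+SL)\Delta_\tau.
\]
By Lemma~\ref{lem:counts} and $\E\tau=O(\beta)$, the right side has
expectation $O(\beta^\alpha)$. This proves \eqref{eq:rate}, because
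$\beta-\log(1/\delta)=\log(M-1)$ is constant. Finally, take inner products
with $c$ and $\mathbf 1$. By \eqref{eq:linear}, $\ip{v^\star}{c}=C^\star(\nu)$
and $\ip{v^\star}{\mathbf 1}=S$, we obtain both limits in \eqref{eq:limits}.
\end{proof}

\section{Proof of the Lower Bound in Section~\ref{sec:cost}}\label{ec:lower}

This section writes the argument of \citet{kaufmann2016} and \citet{ao2026} in
the count notation. It uses the data-processing inequality
$\KL(P\|P')\ge\kl(P(E),P'(E))$, valid for any two laws and any event $E$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $t$ and let $\sigma=\tau\wedge t$. Put $q_B=\E_\nu N_B(\sigma)$, and let
$\mu_{\nu,B}(g)x_{Bg}$ be the expected number of purchases at $(B,g)$ through
round $\sigma$. The event $\{s\le\sigma,\,B_s=B\}$ is determined before $G_s$
is drawn. Assumption~\ref{ass:sampling} and the purchase floor therefore show
that $(q,x)$ is an allocation with $\E_\nu n_\sigma=v(q,x)$.

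Let $E_t=\{\tau\le t,\ \widehat k=k^\star(\nu)\}$. Its probability $r_t$ under
$\nu$ increases to a limit of at least $1-\delta$, so $r_t>\delta$ for large
$t$. For $a\in\cA_\nu$, we have $\Pbb_a(E_t)\le\delta$, and the history
through $\sigma$ has log likelihood ratio
$\ip{n_\sigma}{\lambda_\nu-\lambda_a}$. For large $t$, data processing gives
\[
\ip{v(q,x)}{\lambda_\nu-\lambda_a}\ge\kl(r_t,\Pbb_a(E_t))\ge\kl(r_t,\delta)>0.
\]
Thus $(q,x)/\kl(r_t,\delta)$ is feasible in \eqref{eq:lp}, and
\[
\E_\nu[\Cost(\tau)]\ge\ip{v(q,x)}{c}\ge\kl(r_t,\delta)\,C^\star(\nu).
\]
The result follows as $t\to\infty$, since $\kl(\cdot,\delta)$ is continuous
and increasing on $[\delta,1]$.
\end{proof}

\end{document}
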